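# Sharp Bounds on the Informational Rent in Public Private Partnerships with Moral Hazard

Claude

*Autonomous unpublished manuscript*

**Abstract.** A public entity that cannot observe the effort of a consortium has to leave it part of the surplus of the project. We determine how large this part can be in the perpetual Brownian model of Hajjej, Hillairet, Mnif and Pontier. The public is risk neutral, the two parties discount at the same rate, the risk-averse consortium has no outside option, and effort has a convex cost with positive slope at zero. We find exactly which divisions of the first-best surplus arise from optimal contracts as the data vary. The consortium's certainty equivalent is always less than $\kappa\approx0.426$ times this surplus, and the constant cannot be lowered. The same frontier is valid and sharp without the flow participation constraint, that is, in Sannikov's model. We also show that the known bound on the consortium's initial value can be halved, and that no better factor is possible.

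*Keywords:* Public Private Partnership, moral hazard, informational rent, HJB equation, monotone hazard rate.

## 1 Introduction

In a Public Private Partnership (PPP), a consortium operates a public facility for several decades in exchange for a rent. A frequent objection is that the private partner profits from knowing more than the public. Some profit is unavoidable, because a consortium with nothing to lose cannot be made to work. We ask how large this *informational rent* can be when the contract is designed optimally.

Hajjej, Hillairet, Mnif and Pontier [8] study PPP contracts in a variant of the model of Sannikov [13], with a capped rent and a non-negative flow utility for the consortium. Let $U$ be the consortium's utility, $h$ its cost of effort, $\varphi$ the impact of effort and $\delta$ the discount rate. Proposition 3.4 of [8] bounds the consortium's initial value by
$$V_0^C\le \bar x:=\frac1\delta\,U\circ(U')^{-1}\Big(\frac{h'(0)}{\varphi'(0)}\Big).\tag{1.1}$$
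The same quantity bounds the retirement level in [13]. Possamaï and Touzi [12] give a rigorous treatment of Sannikov's model, with a condition for the informational rent to be positive. Hajjej, Hillairet and Mnif add optimal stopping [6] and compute numerically the public's loss relative to the first best [7]. We know of no earlier sharp bound on the size of the informational rent in these models.

Extremal questions of this type have been studied in one period. Bergemann, Brooks and Morris [2] describe all divisions of surplus under price discrimination. For moral hazard, the closest work is by Garrett, Georgiadis, Smolin and Szentes [4]: if output lies in $[0,1]$ and a risk-neutral agent designs the technology, each party obtains $1/e$. Deng and Li [3] let the agent choose which actions to disclose. Relative to the net surplus, however, the agent's share in one period can approach $1$. Suppose that an effort costing $\varepsilon<1/4$ raises the probability of a unit output from $1/2$ to $1$. Under limited liability the optimal bonus is $2\varepsilon$, and the agent keeps $\varepsilon$ out of a surplus of $1/2-\varepsilon$.

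This cannot happen under a perpetual contract with Brownian noise, equal discount rates and no outside option. Let $p$ be the public's optimal profit and $q$ the consortium's certainty equivalent, both divided by the first-best surplus. Define $\Gamma$ on $(0,1)$ by
$$\Gamma\big(1-e^{-y^2}\big)=2y\int_y^\infty e^{-t^2}dt,\qquad y>0.\tag{1.2}$$
We prove the following under the concavity and Inada conditions of Assumption 2.1.

* As the data range over those allowed in [8], the set of pairs $(p,q)$ is exactly
$$\{(0,0)\}\cup\{(p,q):\ 0<p<1,\ 0<q<\Gamma(p)\}.\tag{1.3}$$
In particular $\sup q=\kappa:=\max\Gamma\approx0.426$.
* Without the flow constraint, $(p,q)$ still belongs to (1.3), and every point of the graph of $\Gamma$ is approached.
* In both models $V_0^C<\bar x/2$. The factor $1/2$ is optimal for the data of [8].
* For the square-root utility, used in the numerical examples of [8] and [13], there is a lower explicit frontier, with maximum about $0.130$. It is sharp over the technologies of Assumption 2.1.

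The key step is to show that the public's gain from keeping the consortium at work behaves, up to its first critical point, like a distribution function with a decreasing hazard rate.

Section 2 sets out the model. Section 3 constructs the value function, following the method of [13]. Section 4 proves the upper bounds, and Section 5 builds the examples that match them.

## 2 The contracting problem

### 2.1 Social value, rent and effort

Fix $\delta,\sigma,k>0$, a maximal effort $\bar a\in(0,\infty)$ and a maximal rent $\bar r\in(k,\infty]$.

**Assumption 2.1**

* $U$ is continuous, strictly increasing and strictly concave on $[0,\infty)$, and $C^1$ on $(0,\infty)$. Moreover $U(0)=0$, $U'(0)=\infty$ and $U'(\infty)=0$.
* $\varphi$ and $h$ are $C^1$ on $[0,\bar a]$, vanish at $0$ and have positive derivatives. The function $\varphi$ is concave and $h$ is convex.

We write
$$c:=U^{-1},\qquad \beta:=h'/\varphi',\qquad \Sigma(a):=\delta\sigma^2\beta(a)^2.$$
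Then $c$ is strictly convex with $c'(0)=0$, while $\beta$ and $\Sigma$ are positive and non-decreasing.

We use the weak formulation, as in [6, 13]. A *contract* consists of a probability space with a filtration $(\mathcal G_t)$ satisfying the usual conditions, a $(\mathcal G_t)$-Brownian motion $W$, and two progressive processes. These are a finite rent $R_t\in[k,\bar r]$ with $\mathbb E\int_0^\infty e^{-\delta t}R_t\,dt<\infty$, and a recommended effort $A_t\in[0,\bar a]$. The social value follows
$$dX_t=(\varphi(A_t)+k)\,dt+\sigma\,dW_t.$$
The filtration represents public information: the path of $X$, and possibly lotteries (compare [10]). Remark 3.5 shows that lotteries do not change the values.

Put $u_t:=U(R_t-k)$. We treat two models together.

* **Model (H)** imposes the flow constraint $h(A_t)\le u_t$ of [8].
* **Model (S)** does not. For $\bar r=\infty$ it is the baseline model of [13].

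A pair $(a,u)$ is *allowed* if it is a permitted value of $(A_t,u_t)$ in the model considered.

By *PPP data* we mean model (H) under the further conditions of [8]. There $\varphi$ and $h$ are defined on $[0,\infty)$, $\varphi$ is strictly concave with $\varphi'(\infty)=1$, $h$ is convex with $h'(\infty)=\infty$, and $h\circ(\beta^2/2)^{-1}$ is convex. In addition $\bar r<\infty$ and $\bar a=h^{-1}(U(\bar r-k))$.

### 2.2 Objectives and shares of the surplus

If the consortium uses another progressive effort $A'$ with values in $[0,\bar a]$, the law on $\mathcal G_t$ is multiplied by the stochastic exponential $\mathcal E_t$ of $\int\sigma^{-1}(\varphi(A')-\varphi(A))\,dW$. The objectives are
$$J^C(A')=\mathbb E\int_0^\infty e^{-\delta t}\mathcal E_t\,(u_t-h(A'_t))\,dt,\qquad J^P=\mathbb E\int_0^\infty e^{-\delta t}(\varphi(A_t)-c(u_t))\,dt.$$
The contract is *incentive compatible* if $J^C:=J^C(A)\ge J^C(A')$ for all $A'$. Taking $A'=0$ shows that $J^C\ge0$ in that case. The public maximises $J^P$ over incentive compatible contracts. By Theorem 3.4, optimal contracts exist and all give the same values $J^P=V_0^P$ and $J^C=V_0^C$.

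The first-best flow surplus is
$$S:=\sup\{\varphi(a)-c(u):\ (a,u)\text{ allowed},\ h(a)\le u\}.$$
It is positive because $c'(0)=0$. By Jensen's inequality, $S/\delta$ is the public's value when effort can be imposed subject to $J^C\ge0$.

**Definition 2.2** The *shares* of the public and of the consortium are
$$p:=\frac{\delta V_0^P}{S},\qquad q:=\frac{c(\delta V_0^C)}{S}.$$

Here $c(\delta V_0^C)$ is the perpetual net rent that, received for no effort, is worth as much to the consortium as the contract.

### 2.3 Incentive compatibility

The normalised continuation value is
$$V_t:=\mathbb E\Big[\int_t^\infty\delta e^{-\delta(s-t)}(u_s-h(A_s))\,ds\,\Big|\,\mathcal G_t\Big]\ \ge-h(\bar a).$$
Projecting its continuous martingale part on $W$ gives
$$dV_t=\delta(V_t-u_t+h(A_t))\,dt+\delta\sigma Y_t\,dW_t+dN_t,\tag{2.1}$$
where $N$ is a local martingale with $[N,W]=0$. The next lemma is Sannikov's criterion, which we prove in the present setting.

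**Lemma 2.3** *(i) If the contract is incentive compatible, then $Y\ge\beta(A)$ a.e. on $\{A>0\}$.*

*(ii) If $A_t$ maximises $Y_t\varphi-h$ on $[0,\bar a]$ a.e., then the contract is incentive compatible.*

**Proof.** Given $A'$, set
$$M_t=e^{-\delta t}V_t+\int_0^t\delta e^{-\delta s}(u_s-h(A'_s))\,ds,\qquad g=Y(\varphi(A')-\varphi(A))-h(A')+h(A).$$
By the product rule, $\mathcal E_tM_t-\int_0^t\delta e^{-\delta s}\mathcal E_sg_s\,ds$ is a local martingale.

(i) Let $A'_t$ be the smallest maximiser of $Y_t\varphi-h$ on $[0,A_t]$, so that $g\ge0$. Let $\tau$ be a bounded localising time. Using $A'$ until $\tau$ and $A$ afterwards yields the normalised payoff
$$\mathbb E[\mathcal E_\tau M_\tau]=\delta J^C+\mathbb E\int_0^\tau\delta e^{-\delta s}\mathcal E_sg_s\,ds.$$
Hence $g=0$ a.e., which gives $Y\varphi'(A)\ge h'(A)$ on $\{A>0\}$.

(ii) Now $g\le0$ for every $A'$. So $\mathcal E(M+h(\bar a))$ is a non-negative local supermartingale, and $\mathbb E[\mathcal E_tM_t]\le\delta J^C$. Letting $t\to\infty$ gives $J^C(A')\le J^C$. ∎

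Part (i) uses only reductions of effort. Our results in model (H) are therefore the same if deviations must also obey the flow constraint.

For a $C^2$ function $F$, define
$$\mathcal H^{a,u}F(x):=\tfrac12\Sigma(a)F''(x)+(x-u+h(a))F'(x)-F(x)+\varphi(a)-c(u).$$

**Feedback contracts.** Let $(0,b)$ be an allowed pair, let $x\in[0,b]$, and let $(a(\cdot),u(\cdot))$ be a bounded Borel map from $[0,b]$ to allowed pairs. Consider
$$dV_t=\delta\big(V_t-u(V_t)+h(a(V_t))\big)dt+\delta\sigma\beta(a(V_t))\,dW_t,\qquad V_0=x,\tag{2.2}$$
until the first time $\tau$ at which $V_t\in\{0,b\}$. The coefficients are bounded and the volatility is bounded away from zero, so a weak solution exists [9, Theorem 5.5.15].

Apply the feedback before $\tau$, and the pair $(0,V_\tau)$ forever after. The stopped process $V$ is bounded, so it is the continuation value of this contract. Lemma 2.3(ii) applies with $Y=\beta(A)$ before $\tau$ and $Y=0$ afterwards. The contract is therefore incentive compatible, with $\delta J^C=x$. For every $C^2$ function $F$, Itô's formula gives
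$$\delta J^P=F(x)+\mathbb E\int_0^\tau\delta e^{-\delta t}\,\mathcal H^{A_t,u_t}F(V_t)\,dt-\mathbb E\big[e^{-\delta\tau}(F+c)(V_\tau)\big].\tag{2.3}$$

## 3 The value function of the public

### 3.1 The HJB equation

Set
$$\hat u:=U\big(\min\{(U')^{-1}(\beta(0)),\ \bar r-k\}\big)\le\delta\bar x,\qquad \ell_\lambda(a,u):=\varphi(a)-c(u)+\lambda(u-h(a)).$$
Let $\mathcal C$ be the compact set of allowed pairs with $u\le\hat u$.

**Lemma 3.1** *For every allowed $(a,u)$ there is $(a',u')\in\mathcal C$ with $a'\le a$ and $\ell_\lambda(a,u)\le\ell_\lambda(a',u')$ for all $\lambda\le1/\beta(0)$. If $h(a)\le u$, then $h(a')\le u'$. In particular, $S$ is attained in $\mathcal C$.*

**Proof.** Only the case $u>\hat u$ needs an argument, and then $c'(\hat u)=1/\beta(0)$. Take $u'=\hat u$ and $h(a')=(h(a)-u+\hat u)^+$. The number $\Delta=(u-u')-(h(a)-h(a'))$ is non-negative. Since $\varphi'\le h'/\beta(0)$,
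$$\ell_\lambda(a,u)-\ell_\lambda(a',u')\le(\lambda-1/\beta(0))\,\Delta\le0.\qquad∎$$

The HJB equation is $\max_{\mathcal C}\mathcal H^{a,u}F=0$. With $\lambda:=-F'$, it reads
$$\lambda'=2\max_{(a,u)\in\mathcal C}\frac{\ell_\lambda(a,u)-F-\lambda x}{\Sigma(a)}.\tag{3.1}$$
The right-hand side is continuous, and it is Lipschitz in $(F,\lambda)$ uniformly for bounded $x$. So for each $m$ there is a unique solution $F_m\in C^2(\mathbb R)$ with $F_m(0)=0$ and $F_m'(0)=m$.

Call $F=F_m$ *fitted* if $F\ge-c$ on $[0,\hat u]$ and one of the following holds:

* $m=0$, in which case we put $b=0$;
* $m>0$ and $F(b)=-c(b)$ for some $b\in(0,\hat u]$.

**Proposition 3.2** *Every $F_m$ satisfies $F_m''<0$ on $\mathbb R$, and a fitted solution exists.*

**Proof.** The pair $(a,h(a))$ with small $a>0$ shows that $F_m''(0)<0$. If $F_m''$ vanished at a point, the tangent there would also solve (3.1), because $\lambda$ and $F+\lambda x$ are constant along a line. By uniqueness $F_m$ would be affine, which is false.

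The set $\mathcal M=\{m:F_m\ge-c\text{ on }[0,\hat u]\}$ is closed. It lies in $[0,\infty)$ since $c'(0)=0$. Suppose that $m>0$ and $F_m'(\xi)=0$ for some $\xi\in[0,\hat u]$. Then $0\le F_m(\xi)\le\varphi(\bar a)$ by concavity and (3.1), so Gronwall's lemma bounds $m$ by a constant. For larger $m$, $F_m$ increases on $[0,\hat u]$. Thus $\mathcal M$ is non-empty.

Let $m^*=\min\mathcal M$. The function $(F_m(x)+c(x))/x$, extended by $m$ at $x=0$, is continuous in $(m,x)$. If $F_{m^*}$ were not fitted, this function would be positive on $[0,\hat u]$ for $m=m^*$. It would then be positive for some smaller $m$, a contradiction. ∎

From now on $F$ is any fitted solution, and $x^*$ is its unique maximiser on $\mathbb R$. Either $x^*=b=0$ or $0<x^*<b$.

Let $c^*(\lambda):=\max_{0\le u\le\hat u}(\lambda u-c(u))\ge0$. The maximiser $\nu(\lambda)=(c^*)'(\lambda)$ is continuous and non-decreasing, and it vanishes for $\lambda\le0$. Define
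$$G(x):=F(x)+\lambda(x)x-c^*(\lambda(x))=\min_{0\le u\le\hat u}\big[F(x)+F'(x)(u-x)+c(u)\big].\tag{3.2}$$
This is the height of the tangent to $F$ above the retirement profit $-c$. It measures the public's gain from keeping the consortium at work.

Tangents lie above $F$, and $F\ge-c$ on $[0,\hat u]$ with equality at $0$ and $b$. Hence
$$G\ge0\ \text{ on }\mathbb R,\qquad G(0)=G(b)=0,\qquad \nu(\lambda(b))=b.\tag{3.3}$$
The numerator in (3.1) is at most $\varphi(a)-\lambda h(a)-G$, and it is positive for some pair. Therefore
$$\lambda<1/\beta(0)\ \text{ on }\mathbb R.\tag{3.4}$$

### 3.2 Verification

**Lemma 3.3** *Let $\Phi\in C^2(\mathbb R)$ be concave, and Lipschitz on $[-h(\bar a),\infty)$. Suppose that for all $x$ and all allowed $(a,u)$,*
$$\mathcal H^{a,u}\Phi(x)\le0\qquad\text{and}\qquad(x-u)\Phi'(x)-\Phi(x)-c(u)\le0.\tag{3.5}$$
*Then every incentive compatible contract satisfies $\delta J^P\le\Phi(\delta J^C)$.*

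**Proof.** Apply Itô's formula and (2.1) to
$$e^{-\delta t}\Phi(V_t)+\int_0^t\delta e^{-\delta s}(\varphi(A_s)-c(u_s))\,ds.$$
By concavity, the second-order and jump terms due to $N$ are non-positive. The remaining drift is non-positive on $\{A>0\}$ by Lemma 2.3(i) and the first inequality in (3.5). It is non-positive on $\{A=0\}$ by the second. So the process is a local supermartingale.

The process $e^{-\delta t}V_t$ is of class (D) and tends to $0$ in $L^1$. Hence $\delta J^P\le\mathbb E\,\Phi(V_0)\le\Phi(\delta J^C)$. ∎

**Theorem 3.4** *Under Assumption 2.1, in either model, every incentive compatible contract satisfies $\delta J^P\le F(\delta J^C)$. For each $x\in[0,b]$, equality holds for a contract with $\delta J^C=x$ that uses only pairs in $\mathcal C$. Consequently*
$$\delta V_0^C=x^*,\qquad\delta V_0^P=F(x^*).$$

**Proof.** For pairs in $\mathcal C$, the inequalities (3.5) for $F$ follow from (3.1) and $G\ge0$. They extend to all allowed pairs by Lemma 3.1, (3.4) and the monotonicity of $\Sigma$. The Lipschitz condition follows from concavity and (3.4). Lemma 3.3 gives the bound. For equality, use in (2.3) a Borel selection of maximisers in (3.1). ∎

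**Remark 3.5** The supremum of $J^P$ is the same over contracts for which $(\mathcal G_t)$ is generated both by $X$ and by $W$, as in [8, Proposition 3.7]. Appendix A gives the proof. Since $F$ is strictly concave, $J^C\to V_0^C$ along every maximising sequence.

**Remark 3.6** In [8], the HJB equation is solved with boundary values $S/\delta$ at $0$ and $0$ at $\bar x$. We do not use these conditions, since they do not give the value of the contracting problem. Indeed, in model (H), $J^C=0$ forces $V\equiv0$. Then $Y=0$, so $A=0$ and the public earns nothing. The number $S/\delta$ of [8, Lemma 3.5] serves here as the first-best benchmark.

## 4 Upper bounds for the consortium

Throughout this section Assumption 2.1 holds, and the model is either (H) or (S). If $x^*=0$, then $p=q=V_0^C=0$. In the proofs we therefore suppose that $x^*>0$.

### 4.1 A monotone hazard rate

Put
$$D:=S-G,\qquad w(x):=x-\nu(\lambda(x)).$$
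From (3.2) and (3.3),
$$D'=-\lambda'w,\qquad D(0)=S,\qquad D(x^*)=(1-p)S.\tag{4.1}$$
We have $w(x)=x$ on $[0,x^*]$, and $w(b)=0$. Let $x_1\in(x^*,b]$ be the first positive zero of $w$. Then $D$ decreases on $(0,x_1)$.

**Lemma 4.1** *On $(0,x_1)$, the function $D$ is positive and $\theta:=\lambda'/(2D)$ is non-increasing.*

**Proof.** For each effort $a$ occurring in $\mathcal C$, set
$$E_a(\lambda):=\max_{u:(a,u)\in\mathcal C}\ell_\lambda(a,u)-c^*(\lambda)-S.$$
Equation (3.1) becomes
$$0<\frac{\lambda'}2=\max_a\frac{D+E_a(\lambda)}{\Sigma(a)}.\tag{4.2}$$
It suffices to show that $D>0$ and that each ratio $E_a(\lambda)/D$ is non-increasing in $x$. Then $\theta=\max_a(1+E_a/D)/\Sigma(a)$ is a maximum of non-increasing functions.

*Model (H).* The best $u$ is $\max\{h(a),\nu(\lambda)\}$. Hence
$$E_a'(\lambda)=-\min\{h(a),\nu(\lambda)\}\le0.$$
For $\lambda\le0$ we have $E_a(\lambda)=\varphi(a)-c(h(a))-S\le0$. So $E_a(\lambda(x))$ is non-positive and non-increasing in $x$. Now (4.2) gives $D>0$. Since $D$ decreases, $E_a/D$ is non-increasing.

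*Model (S).* Here $E_a(\lambda)=\varphi(a)-\lambda h(a)-S$, which may be positive. The concave programme defining $S$ over $\mathcal C=[0,\bar a]\times[0,\hat u]$ satisfies Slater's condition at $(0,\hat u)$. So there is a multiplier $\mu\ge0$ with $\ell_\mu\le S$ on $\mathcal C$. We use this inequality twice: at $u=0$, and integrated along the contracts of Theorem 3.4. This gives
$$E_a(\lambda)\le(\mu-\lambda)h(a),\qquad F(x)+\mu x\le S\quad(0\le x\le b).\tag{4.3}$$
Wherever $D\ne0$, (4.1) yields
$$\Big(\frac{E_a}{D}\Big)'=\frac{\lambda'}{D^2}\,\big(E_aw-h(a)D\big).$$

At a point where $\lambda\ge\mu$, all the $E_a$ are non-positive. Then $D>0$ by (4.2), and the derivative is non-positive.

At a point where $\lambda<\mu$, (4.3) gives
$$D=S-F-\lambda x+c^*(\lambda)\ge(\mu-\lambda)x\ge(\mu-\lambda)w>0.$$
Therefore $E_aw\le(\mu-\lambda)h(a)w\le h(a)D$, and the derivative is again non-positive. ∎

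In particular $0<p<1$. Set
$$L:=-\log(1-p),\qquad\theta_0:=L/(x^*)^2.$$
Since $D'=-2\theta wD$, we have $L=\int_0^{x^*}2x\,\theta(x)\,dx\ge\theta(x^*)(x^*)^2$. Thus
$$\theta\le\theta_0\quad\text{on }[x^*,x_1).\tag{4.4}$$
This last step is the classical comparison of a monotone hazard rate with a constant one [1].

### 4.2 The share of the consortium

**Theorem 4.2** *Either $(p,q)=(0,0)$, or $0<p<1$ and $0<q<\Gamma(p)$.*

**Proof.** Since $\nu$ inverts $c'$ on $[0,\hat u]$,
$$c(x^*)=\int_0^\infty(x^*-\nu(l))^+\,dl.$$
The integrand vanishes for $l\ge\lambda(x_1)$, because $\nu(\lambda(x_1))=x_1>x^*$. For $x\in[x^*,x_1]$ we have $(x^*-\nu(\lambda(x)))^+\le x^*w(x)/x$. Substituting $l=\lambda(x)$, using (4.1) and integrating by parts gives
$$c(x^*)\le-\int_{x^*}^{x_1}\frac{x^*}{x}D'(x)\,dx=D(x^*)-\int_{x^*}^\infty\frac{x^*}{x^2}\,D(x\wedge x_1)\,dx.$$

By (4.4) and $w\le x$, we have $D'\ge-2\theta_0xD$ on $[x^*,x_1)$. Also $D(x^*)=Se^{-\theta_0(x^*)^2}$. Hence $D(x\wedge x_1)\ge Se^{-\theta_0x^2}$ for all $x\ge x^*$, with strict inequality for $x>x_1$. It follows that
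$$q<e^{-L}-\int_1^\infty\frac{e^{-Lt^2}}{t^2}\,dt=2L\int_1^\infty e^{-Lt^2}dt=\Gamma(p).\qquad∎$$

For the square-root utility, the same lemma gives more. Let $j(\rho):=\rho-1-\log\rho$, and let $\rho(L)$ be the solution of $j(\rho)=L$ in $(1,\infty)$. Define
$$\Lambda(1-e^{-L}):=\frac{Le^{-L}}{\rho(L)},\qquad L>0.$$

**Theorem 4.3** *If $U(r)=\sqrt r$ and $p>0$, then $q\le\Lambda(p)$.*

**Proof.** Here $c(u)=u^2$. On $(x^*,x_1)$ we have $0<\nu(\lambda)<x<\hat u$. So $\nu(\lambda)=\lambda/2$ and $w'=1-\theta D$. Using $D'=-2\theta wD$ and (4.4),
$$-(w^2)'=-D'\Big(1-\frac1{\theta D}\Big)\le-D'\Big(1-\frac1{\theta_0D}\Big).$$
Multiply by $\theta_0$, integrate from $x^*$ to $x$, and let $x\uparrow x_1$. With $\rho_1:=\theta_0D(x^*)$, this gives
$$0<L\le\int_{\theta_0D(x_1)}^{\rho_1}\Big(1-\frac1t\Big)dt.$$
Therefore $\rho_1>1$ and $L\le j(\rho_1)$, that is, $\rho_1\ge\rho(L)$. Since $\rho_1=Le^{-L}/q$, the result follows. ∎

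### 4.3 The initial value of the consortium

The next proof is a reflection argument in the manner of Gidas, Ni and Nirenberg [5].

**Theorem 4.4** *If $x^*>0$, then $x^*<b/2$. In all cases $V_0^C<\hat u/(2\delta)\le\bar x/2$.*

**Proof.** Suppose that $2x^*\ge b>0$. For $x\in[x^*,b]$, put $x'=2x^*-x\in[0,x^*]$ and $\tilde F(x)=F(x')$.

Let $(a,u)$ attain the maximum in (3.1) at $x$. Then $u=\nu(\lambda(x))$ in model (S), and $u=\max\{h(a),\nu(\lambda(x))\}$ in model (H). In both cases (3.3) gives
$$u-h(a)\le\nu(\lambda(x))\le b.$$
Put $u'=\min\{u,h(a)\}$. Then $(a,u')\in\mathcal C$, $c(u')\le c(u)$, and
$$x'-u'+h(a)\ \ge\ x'\ \ge\ b-x\ \ge\ -(x-u+h(a)).$$
As $F'(x')=-\tilde F'(x)\ge0$, we obtain
$$\mathcal H^{a,u}\tilde F(x)\le\mathcal H^{a,u'}F(x')\le0=\mathcal H^{a,u}F(x).$$

The difference $d=F-\tilde F$ therefore satisfies $d''\ge-C(d^-+|d'|)$ on $[x^*,b]$ for some constant $C$, and $d(x^*)=d'(x^*)=0$. The Lipschitz function $\zeta=d^-+(d')^-$ then satisfies $\zeta'\le(C+1)\zeta$ a.e. and $\zeta(x^*)=0$. So $\zeta\equiv0$ and $d\ge0$. In particular
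$$-c(b)=F(b)\ge F(2x^*-b)\ge0,$$
a contradiction. The second assertion follows from $b\le\hat u$. ∎

## 5 Examples matching the bounds

### 5.1 An explicit family of optimal contracts

Fix $y>0$, and define
$$f(x):=\int_0^x\!\!\int_s^y2e^{-t^2}dt\,ds,\qquad\omega:=2\int_y^\infty e^{-t^2}dt.$$
Then
$$f''=-2e^{-x^2},\qquad f-xf'=1-e^{-x^2}.\tag{5.1}$$
The function $f$ is maximal at $y$, where $f(y)=1-e^{-y^2}$. It has exactly one positive zero $x_0$, and $x_0>y$. Both $-f'(x)$ and $-f(x)/x$ increase to $\omega$ as $x\to\infty$. Finally, $\omega y=\Gamma(f(y))$.

We now choose the data so that $f$ is the value function.

**Theorem 5.1** *(i) Every point of the set (1.3) is the pair of shares of some PPP data with a power utility.*

*(ii) The supremum of $V_0^C/\bar x$ over PPP data is $1/2$.*

**Proof.** *Step 1: the utility and the cap.* For $\gamma>1$, let $K:=\max_{x>0}(-f(x))/x^\gamma$. The maximum is attained at some $b>x_0$. Take
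$$c(u)=Ku^\gamma,\qquad\bar r=k+c(b).$$
Then $f\ge-c$ on $[0,\infty)$, with tangency at $b$. By (5.1),
$$1+c(b)-bc'(b)=e^{-b^2}>0.\tag{5.2}$$

*Step 2: the technology.* We rescale the functions of [8, Example 3.3],
$$\varphi_1(a)=a+\log(1+a),\qquad h_1(a)=\tfrac23(a+4)\sqrt{1+a}-\tfrac83.$$
For $\eta,\beta_0>0$, put $\varphi(a)=\varphi_1(\eta a)/\eta$ and $h(a)=\beta_0h_1(\eta a)/\eta$. Then $\beta(a)^2=\beta_0^2(1+\eta a)$. Given $\eta$, choose $\bar a$, then $\beta_0$, then $\sigma$, so that
$$\varphi(\bar a)=1+c(b),\qquad h(\bar a)=b,\qquad\Sigma(\bar a)=1.$$
These are PPP data. In particular, $h\circ(\beta^2/2)^{-1}$ is convex because $\beta^2$ is affine.

As $\eta\to0$, the bound $\bar a\le1+c(b)$ holds and $\beta_0\to b/(1+c(b))$. Moreover $\varphi'\to2$, $h'/\beta_0\to2$ and $\Sigma'\to0$, uniformly on $[0,\bar a]$. By (5.2), for all small $\eta$,
$$\varphi'\ge c'(b)h'+\Sigma'\quad\text{on }[0,\bar a].\tag{5.3}$$
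In particular $c'(b)\le1/\beta_0$, so $\hat u=b$.

*Step 3: $f$ solves the HJB equation.* Let $(a,u)\in\mathcal C$ and $\lambda\le c'(b)$. Convexity of $c$, the constraint $u\ge h(a)$ and (5.3) give
$$\ell_\lambda(a,u)\le\varphi(a)-c(b)+c'(b)\big(h(\bar a)-h(a)\big)\le\Sigma(a)\le1,$$
with equality throughout at $(\bar a,b)$. Taking $\lambda=0$ shows that $S=1$.

For $x\in[0,b]$, we have $\lambda=-f'(x)\le c'(b)$ and $f+\lambda x=1-e^{-x^2}\ge0$. Therefore
$$\max_{\mathcal C}\frac{\ell_\lambda(a,u)-(1-e^{-x^2})}{\Sigma(a)}=e^{-x^2}=-\tfrac12f''(x).$$
So $f$ coincides on $[0,b]$ with a fitted solution. Theorem 3.4 gives
$$x^*=y,\qquad p=1-e^{-y^2},\qquad q=Ky^\gamma=\sup_{x\ge x_0}(-f(x))(y/x)^\gamma.$$

*Step 4: proof of (i).* The last expression is finite and convex in $\gamma>1$, hence continuous. It increases to $\omega y=\Gamma(p)$ as $\gamma\downarrow1$. It is at most $\omega y(y/x_0)^{\gamma-1}$, so it tends to $0$ as $\gamma\to\infty$. Thus $q$ takes every value in $(0,\Gamma(p))$, and $p$ is arbitrary in $(0,1)$.

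For the point $(0,0)$, take any PPP data with $U(r)=\sqrt r$ and increase $\sigma$. By (3.1) and Gronwall's lemma, $F_0''\to0$ uniformly on $[0,\hat u]$. For large $\sigma$ we then have $F_0(x)\ge-x^2$ there, so $F_0$ is fitted.

*Step 5: proof of (ii).* Return to the family of Steps 1–3. Since $c'(\delta\bar x)=1/\beta_0$, as $\eta\to0$ we have
$$\Big(\frac{\delta\bar x}{b}\Big)^{\gamma-1}=\frac1{\beta_0c'(b)}\longrightarrow1+\frac{e^{-b^2}}{bc'(b)}\le1+\frac1{x_0|f'(x_0)|}.$$
Also $-f(b)/b=c'(b)/\gamma\le\omega/\gamma$, so $b\to x_0$ as $\gamma\to\infty$. Letting $\eta\to0$ and then $\gamma\to\infty$ gives $V_0^C/\bar x\to y/x_0$.

As $y\to0$, $f(yt)/y^2\to2t-t^2$ locally uniformly, so $y/x_0\to1/2$. Theorem 4.4 gives the matching upper bound. ∎

Theorems 4.2 and 5.1(i) together prove (1.3).

The optimal contracts of Steps 1–3 need no lotteries. Effort and rent stay at their maximal levels while the index
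$$dV_t=\delta V_t\,dt+\sqrt\delta\,dW_t,\qquad V_0=y,$$
remains between $0$ and $b$. The public can compute this index from $X$. At $0$, both effort and rent stop. At $b$, effort stops and the rent continues.

### 5.2 Removing the flow constraint

**Proposition 5.2** *For each $p\in(0,1)$, the point $(p,\Gamma(p))$ is a limit of shares in model (S), with $\bar r=\infty$ and data satisfying Assumption 2.1.*

**Proof.** Choose $y$ with $f(y)=p$. For $n\ge1$, take
$$\bar a=1,\qquad\varphi(a)=a,\qquad h(a)=a/n,\qquad c(u)=\omega u^{1+1/n},$$
and choose $\sigma$ so that $\Sigma\equiv1$. Then $S\to1$ as $n\to\infty$.

We have $\omega u-c(u)\le\omega/n$ and $-\omega\le f'\le2\sqrt\pi$. By (5.1), the function $f+(\omega+2\sqrt\pi)/n$ satisfies (3.5). Lemma 3.3 yields
$$\delta V_0^P\le f(x^*)+O(1/n).$$

For a lower bound, use the constant feedback $(a,u)=(1,1/n)$, started at $y$, with upper threshold $n$. Then $\mathcal H^{a,u}f=-c(1/n)$. The stopped process $e^{-\delta t}V_t$ is a bounded martingale, so $\mathbb E[e^{-\delta\tau};V_\tau=n]=y/n$. Formula (2.3) gives
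$$\delta V_0^P\ge f(y)-c(1/n)-\frac yn\big(f(n)+c(n)\big)\longrightarrow f(y).$$
Since $f$ is strictly concave and maximal at $y$, it follows that $x^*\to y$. The shares therefore tend to $(f(y),\omega y)=(p,\Gamma(p))$. ∎

### 5.3 The square-root utility

**Proposition 5.3** *Let $U(r)=\sqrt r$ and $\bar r=\infty$. In either model, every point of the graph of $\Lambda$ is a limit of shares for data satisfying Assumption 2.1.*

**Proof.** Fix $L_0>0$ and put $z=e^{-L_0}/\rho(L_0)$. For $n\ge2$, take $\bar a=1$, $\varphi(a)=a$, $h(a)=a/n$ and $\Sigma\equiv z$. Then $\hat u=n/2$ and $S\to1$. Moreover $\max_{\mathcal C}\ell_\lambda\to1+(\lambda^+)^2/4$ locally uniformly in $\lambda$.

By Theorem 4.2, the pairs $(x^*,F(x^*))$ are bounded. Pass to a subsequence along which they converge to some $(\xi,p_\infty)$, with $p_\infty\le1$. Consider the limiting equation
$$z\lambda'=2D,\qquad D=1-F-\lambda x+(\lambda^+)^2/4,\qquad F(\xi)=p_\infty,\quad\lambda(\xi)=0,$$
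where $\lambda=-F'$. The fitted solutions converge to its solution in $C^1$, on compact subsets of its interval of existence.

For the limit, $D'=-2wD/z$ with $w=x-\lambda^+/2$. Since $D(\xi)\ge0$, we have $D\ge0$ everywhere. Passing to the limit in (3.3) gives $D\le1$. Hence $F''$ is bounded and the solution is global. By (3.3) again, $D(0)=1$. As $w=x$ on $[0,\xi]$, we obtain $D(\xi)=e^{-L}$ with $L:=\xi^2/z$. The shares thus converge to $(1-e^{-L},Lz)$, and it remains to show that $L=L_0$.

Suppose that $L<L_0$. On $[\xi,\infty)$, the function $Q=D/z$ satisfies
$$w'=1-Q,\qquad Q'=-2wQ/z.$$
So $j(Q)-w^2/z$ is constant. Since $Q(\xi)>\rho(L_0)$, this constant exceeds $L_0-L>0$. Therefore $Q$ stays above a number greater than $1$. Then $w\to-\infty$ and $Q\to\infty$, which contradicts $D\le1$. Hence $L\ge L_0$.

Passing to the limit in Theorem 4.3 gives $z\le e^{-L}/\rho(L)$. The right-hand side decreases strictly in $L$ and equals $z$ at $L_0$. Hence $L\le L_0$. ∎

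These last technologies are not PPP data. For PPP data with the square-root utility, we claim only the upper bound $\Lambda$.

### 5.4 Numerical values

The table gives the two frontiers, rounded to three decimals.

| Public's share $p$ | 0.05 | 0.25 | 0.50 | 0.75 | 0.90 |
|---|---|---|---|---|---|
| $\Gamma(p)$, all utilities | 0.301 | 0.426 | 0.353 | 0.200 | 0.086 |
| $\Lambda(p)$, square root | 0.036 | 0.110 | 0.129 | 0.094 | 0.047 |

The maximum of $\Gamma$ occurs where $\int_y^\infty e^{-t^2}dt=ye^{-y^2}$, that is, at $y\approx0.5316$. There $p\approx0.246$ and $\kappa\approx0.42605$. The maximum of $\Lambda$ occurs where $j(\rho)=1-1/\rho$ with $\rho>1$, that is, at $\rho\approx2.537$. Its value is about $0.1303$.

## Conclusion

Under Assumption 2.1, with equal discount rates and no outside option, hidden effort never gives the consortium 43% of the first-best surplus at an optimal contract. For the data of [8], the set (1.3) describes the possible divisions completely, and the bound (1.1) can be improved by exactly a factor of two. The cases of unequal discount rates and of a consortium that controls the volatility are not covered here.

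## Appendix A: Proof of Remark 3.5

We may suppose that $x^*>0$. Let $(a,u)$ be the Borel maximiser used in Theorem 3.4. Choose step functions $(a_n,u_n)$ with values in $\mathcal C$ that converge to it in Lebesgue measure on $[0,b]$. Then $\mathcal H^{a_n,u_n}F\to0$ in $L^1(0,b)$.

Nakao's theorem [11] gives pathwise uniqueness for a one-dimensional equation whose coefficients are bounded and Borel, provided the volatility is locally of bounded variation and bounded below by a positive constant. So (2.2) with the feedback $(a_n,u_n)$ and $V_0=x^*$ has a strong solution driven by $W$.

As in [8, Proposition 3.7], substitute $\sigma\,dW=dX-(\varphi(A)+k)\,dt$. This gives an equation of the same type driven by $(X-X_0)/\sigma$, which is a Brownian motion under an equivalent measure on each finite horizon. Thus $V$ is adapted to $X$, and so are $A$ and $W$. The two filtrations coincide.

Before $\tau$, the state and its drift are bounded, and the volatility is bounded below, uniformly in $n$. Tanaka's formula therefore bounds the expected discounted local times of $V$, uniformly in the level and in $n$. By the occupation formula,
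$$\mathbb E\int_0^\tau e^{-\delta t}\big|\mathcal H^{A_t,u_t}F(V_t)\big|\,dt\le C\,\|\mathcal H^{a_n,u_n}F\|_{L^1(0,b)}\longrightarrow0.$$
Formula (2.3) then gives $\delta J^P\to F(x^*)$. ∎
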